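# A Short Proof of the Conductance Bound for Partially Absorbing Random Walks

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the theorem of Wu, Li, So, Wright and Chang that a partially absorbing random walk is rarely absorbed outside the low-conductance set in which it starts. The proof sums the first-step equation for the escape probability over that set, and uses no auxiliary lemma. It yields the best possible constant, which depends only on the absorption rates inside the set. The original statement needs a correction, since a four-vertex graph violates it. Our bound implies that statement for every value of its two parameters at which it is true, and we give counterexamples at all other values.

## 1 Introduction

Many methods for learning on graphs rely on the reluctance of a random walk to cross a sparse cut. Spielman and Teng [5] quantified this for walks of fixed length, and Andersen, Chung and Lang [2] did so for personalized PageRank [4]. Wu et al. [8] introduced partially absorbing random walks (PARWs), in which every vertex has its own stopping probability. This model covers both PageRank and the harmonic function method [9]. Its main guarantee [8, Theorem 3.1] bounds the probability of absorption outside a set $\mathcal S$ by a multiple of the conductance of $\mathcal S$.

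The earlier proofs of such bounds that we know follow the distribution of the walk. Some estimate the escaped mass at each time [3, 5, 8]; the proof in [8] does this with five lemmas and an infinite series. Others balance the flow across the cut, and then need a separate bound on the mass at each boundary vertex [2, 6]. Can both kinds of estimate be avoided?

In this paper, we avoid them by treating the escape probability as a function of the *starting* vertex. When its first-step equation is summed over $\mathcal S$, the internal edges cancel. Each cut edge contributes at most its weight, because probabilities lie in $[0,1]$. This is the entire proof.

The inequality printed in [8] is false for some parameter values, so it cannot be proved verbatim. Its proof is valid once a minimum over $\mathcal S$ is replaced by a minimum over all vertices. Our bound implies this corrected theorem in full, and it also implies the printed one throughout the parameter range where that is true. Section 2 recalls the model, Section 3 proves the bound, Section 4 gives the extremal examples, and Section 5 concludes. For completeness, the appendix derives the other conductance results of [8] from the same equation.

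## 2 Partially Absorbing Random Walks

Consider a connected graph $\mathcal G$ on $\mathcal V=\{1,\dots,n\}$, $n\ge2$, with weights $w_{ij}=w_{ji}\ge0$, $w_{ii}=0$, and degrees $d_i=\sum_j w_{ij}$. Fix $\Lambda=\mathrm{diag}(\lambda_1,\dots,\lambda_n)$ with $\lambda_i\ge0$. A PARW at vertex $i$ is absorbed there with probability $\lambda_i/(\lambda_i+d_i)$, and moves to $j$ with probability $w_{ij}/(\lambda_i+d_i)$. We write $a_{ij}$ for the probability that the walk from $i$ ends by absorption at $j$, and $A=[a_{ij}]$.

**The First-Step Equation.** Let $\chi_{\mathcal T}$ be the indicator vector of $\mathcal T\subseteq\mathcal V$, and let $\mathbf h=A\chi_{\mathcal T}$. Then $h_i$ is the probability that the walk from $i$ is absorbed in $\mathcal T$, so $0\le h_i\le1$. Conditioning on the first step gives $(\lambda_i+d_i)h_i=\lambda_i\chi_{\mathcal T}(i)+\sum_j w_{ij}h_j$, that is,

$$\lambda_i\bigl(h_i-\chi_{\mathcal T}(i)\bigr)=\sum_{j\in\mathcal V} w_{ij}(h_j-h_i).\tag{1}$$

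The main proof uses nothing else about the walk.

## 3 Escape Probability and Graph Conductance

For sets of vertices, put $d(\mathcal S)=\sum_{i\in\mathcal S}d_i$ and $w(\mathcal S,\mathcal T)=\sum_{i\in\mathcal S,\,j\in\mathcal T}w_{ij}$. Let $\mathcal S$ be a nonempty set with $d(\mathcal S)\le\frac12d(\mathcal V)$, and let $\bar{\mathcal S}$ be its complement. Its conductance is $\Phi(\mathcal S)=w(\mathcal S,\bar{\mathcal S})/d(\mathcal S)$. The distribution $\pi_{\mathcal S}$ gives mass $d_i/d(\mathcal S)$ to each $i\in\mathcal S$, and a walk started from it is absorbed outside $\mathcal S$ with probability $\pi_{\mathcal S}^\top A\chi_{\bar{\mathcal S}}$. As in [8], set

$$\gamma_1=\min_{i\in\mathcal S}\frac{\lambda_i}{d_i},\qquad \gamma_2=\max_{i\in\bar{\mathcal S}}\frac{\lambda_i}{d_i}.$$

We assume $\gamma_1>0$, as the bounds are otherwise undefined.

**Theorem 3.1.** *For every such set $\mathcal S$,*

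$$\pi_{\mathcal S}^\top A\chi_{\bar{\mathcal S}}\le\frac{\Phi(\mathcal S)}{\gamma_1}.\tag{2}$$

*Proof.* Take $\mathcal T=\bar{\mathcal S}$ in (1) and sum over $i\in\mathcal S$. The terms with $j\in\mathcal S$ cancel in pairs, since $w_{ij}=w_{ji}$. Using $\gamma_1d_i\le\lambda_i$ on $\mathcal S$ and $0\le h_i\le1$ on $\mathcal V$, we get

$$\gamma_1\sum_{i\in\mathcal S}d_ih_i\;\le\;\sum_{i\in\mathcal S}\lambda_ih_i\;=\sum_{i\in\mathcal S,\,j\in\bar{\mathcal S}}w_{ij}(h_j-h_i)\;\le\;w(\mathcal S,\bar{\mathcal S}).\tag{3}$$

Dividing by $\gamma_1d(\mathcal S)$ gives (2). $\square$

### 3.1 Recovering the Original Theorem

The inequality stated in [8, Theorem 3.1] is

$$\pi_{\mathcal S}^\top A\chi_{\bar{\mathcal S}}\le\frac{\gamma_2}{1+\gamma_2}\,\frac{1+\gamma_1}{\gamma_1^2}\,\Phi(\mathcal S).\tag{4}$$

Step (21) of its proof, in the supplement of [8], bounds the probability of surviving each step by $1/(1+\gamma_1)$. This is done even after the walk has left $\mathcal S$, where $\gamma_1$ gives no control. The argument becomes valid if $\gamma_1$ is replaced by $\gamma_0=\min_{i\in\mathcal V}\lambda_i/d_i$. The next corollary treats both the corrected and the printed form.

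**Corollary 3.2.** *(a) If $\gamma_0>0$, then (4) holds with $\gamma_0$ in place of $\gamma_1$. (b) If $\gamma_2\ge\gamma_1$ or $\gamma_2=0$, then (4) holds as printed.*

*Proof.* Since $x/(1+x)$ is increasing, any $\gamma$ with $0<\gamma\le\min(\gamma_1,\gamma_2)$ satisfies

$$\frac1{\gamma_1}\le\frac1\gamma\le\frac{\gamma_2}{1+\gamma_2}\,\frac{1+\gamma}{\gamma^2}.$$

Combine this with (2), taking $\gamma=\gamma_0$ for (a), and $\gamma=\gamma_1$ when $\gamma_2\ge\gamma_1$. When $\gamma_2=0$, no vertex of $\bar{\mathcal S}$ absorbs, and both sides of (4) vanish. $\square$

The following proposition, proved in Section 4, shows that (b) omits no valid parameter values and that the constant in (2) is optimal.

**Proposition 3.3.** *Fix any $\gamma_1,\gamma_2>0$. Over all choices of $\mathcal G$, $\Lambda$ and $\mathcal S$ with these parameters, the supremum of $\pi_{\mathcal S}^\top A\chi_{\bar{\mathcal S}}/\Phi(\mathcal S)$ is $1/\gamma_1$. In particular, (4) has a counterexample for every pair with $0<\gamma_2<\gamma_1$.*

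### 3.2 Relations with Earlier Proofs

**Relations with Finite-Time Estimates.** The proof in [8] bounds a spectral radius and expands $A$ in a Neumann series. It then shows by induction that an ordinary walk from $\pi_{\mathcal S}$ is outside $\mathcal S$ at time $t$ with probability at most $t\Phi(\mathcal S)$, and sums over $t$. The finite-time estimate is a form of [5, Proposition 2.5] and rests on a further lemma about domination by the degree vector. The chain (3) replaces all of these steps.

O'Donnell and Witmer [3, Theorem 1.7] give a short proof that a continuous-time walk from $\pi_{\mathcal S}$ stays in $\mathcal S$ up to time $t$ with probability at least $e^{-t\Phi(\mathcal S)}$. One can also deduce (2) from this, even with denominator $\gamma_1+\Phi(\mathcal S)$. That route requires a heat semigroup, an eigen-decomposition, Jensen's inequality, and a comparison of the absorption time with an exponential clock.

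**Relations with PageRank.** If $\lambda_i=\frac{\beta}{1-\beta}d_i$ for all $i$, then (2) becomes $\frac{1-\beta}{\beta}\Phi(\mathcal S)$, the non-lazy form of the PageRank leakage bound [2]. The proof closest to ours is the cut-balance argument for that bound, which Takai et al. [6, Lemmas 6 and 10] present for hypergraphs, building on [2]. It works with the row vector $\mathbf p^\top=\pi_{\mathcal S}^\top A$ and has two parts. The first sums the PageRank equation over one side of the cut. The second bounds the resulting flow using $\mathbf p(i)\le\pi_{\mathcal S}(i)$ at boundary vertices of $\mathcal S$.

On graphs, this pointwise bound is derived from the stationarity of the degree distribution and the positivity of the PageRank operator. It can fail when the absorption rates vary. Working with the column vector $A\chi_{\bar{\mathcal S}}$ removes the second part altogether, and so shortens the proof for PageRank as well.

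**Relations with Harmonic Loss.** The cancellation in (3) is the classical discrete divergence theorem. It underlies the analysis of sharp drops in [1] and [8, Theorem 3.3], and Wu, Li and Chang [7] develop it into a general tool under the name harmonic loss. Those works use it to estimate how much a function changes across a cut. We use it in the opposite direction: the change in $\mathbf h$ across an edge is at most one, and this bounds the escape probability.

### 3.3 The Case $\Lambda=\alpha I$

For $\Lambda=\alpha I$ with $\alpha>0$, Wu et al. complement the escape bound with estimates on the variation of the absorption probabilities. Let $\mathbf a(u)=a_{1u}$, and label the other vertices so that $\mathbf a(2)\ge\dots\ge\mathbf a(n)$. Put $\mathcal S_j=\{1,\dots,j\}$ and $\delta_j=\alpha\bigl(1-\sum_{u\le j}\mathbf a(u)\bigr)$.

**Proposition 3.4** ([8, Lemmas 3.2 and 3.4, Theorems 3.3 and 3.5])**.** *We have $\mathbf a(1)>\mathbf a(2)$, and for every $j$,*

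$$\sum_{u\le j<v}w_{uv}\bigl(\mathbf a(u)-\mathbf a(v)\bigr)=\delta_j.\tag{5}$$

*If $d(\mathcal S_j)\le\frac12d(\mathcal V)$, then $\mathbf a(j)-\mathbf a(j+1)\le\delta_j/\bigl(\Phi(\mathcal S_j)d(\mathcal S_j)\bigr)$. If also $\Phi(\mathcal S_j)\ge2\phi>0$, then some $k>j$ satisfies*

$$d(\mathcal S_k)\ge(1+\phi)d(\mathcal S_j)\quad\text{and}\quad\mathbf a(j)-\mathbf a(k)\le\frac{\delta_j}{\phi\,d(\mathcal S_j)}.$$

The appendix obtains (5) by summing (1), in place of the induction in [8]. The two drop estimates then follow by the argument of [1, 8]. None of this is needed for Theorem 3.1.

## 4 Examples

One family of graphs gives both the counterexamples and the optimality of (2). Take the four-cycle with

$$w_{12}=s-1,\qquad w_{34}=t-1,\qquad w_{23}=w_{41}=1,\qquad 1<s\le t,$$

and let $\mathcal S=\{1,2\}$. The degrees are $s$ on $\mathcal S$ and $t$ on $\bar{\mathcal S}$, so $d(\mathcal S)\le\frac12d(\mathcal V)$ and $\Phi(\mathcal S)=1/s$. Let $\lambda_1=\lambda_2=p>0$ and $\lambda_3=\lambda_4=q>0$.

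By symmetry, $A\chi_{\bar{\mathcal S}}=(x,x,y,y)^\top$, and (1) reads $px=y-x=q(1-y)$. Since $x+(y-x)+(1-y)=1$, we obtain

$$\pi_{\mathcal S}^\top A\chi_{\bar{\mathcal S}}=x=\frac1{1+p+p/q}.\tag{6}$$

For a concrete counterexample, take $\Lambda=I$, $s=2$ and $t=11$. The left side of (4) is $1/3$ by (6). Here $\gamma_1=1/2$ and $\gamma_2=1/11$, so the right side is $\frac1{12}\cdot6\cdot\frac12=\frac14$.

*Proof of Proposition 3.3.* Theorem 3.1 bounds the supremum by $1/\gamma_1$. Choose $s=t$, $p=\gamma_1t$ and $q=\gamma_2t$, which realizes the prescribed parameters. By (6),

$$\frac{\pi_{\mathcal S}^\top A\chi_{\bar{\mathcal S}}}{\Phi(\mathcal S)}=\frac{t}{1+\gamma_1t+\gamma_1/\gamma_2}\longrightarrow\frac1{\gamma_1}\qquad(t\to\infty).$$

If $\gamma_2<\gamma_1$, the coefficient of $\Phi(\mathcal S)$ in (4) is strictly less than $1/\gamma_1$, so (4) fails for all large $t$. $\square$

Since $\Phi(\mathcal S)=1/t$ in this proof, the failure persists for sets of arbitrarily small conductance.

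## 5 Conclusions

The conductance guarantee for PARWs follows from one summation of the first-step equation. The resulting bound $\Phi(\mathcal S)/\gamma_1$ has the optimal constant. It implies the corrected theorem of [8], as well as the printed theorem at all parameter values where that holds. It also shows that keeping a walk inside a cluster requires no assumption on the absorption rates elsewhere in the graph.

## Appendix

*Proof of Proposition 3.4.* Let $L=\mathrm{diag}(d_1,\dots,d_n)-[w_{ij}]$ be the graph Laplacian. Applying (1) to singletons gives $(\alpha I+L)A=\alpha I$. As $L$ is symmetric, so is $A=\alpha(\alpha I+L)^{-1}$. Hence $\mathbf a=A\chi_{\{1\}}$, and (1) becomes

$$\sum_v w_{uv}\bigl(\mathbf a(u)-\mathbf a(v)\bigr)=\alpha\bigl(\chi_{\{1\}}(u)-\mathbf a(u)\bigr).\tag{7}$$

If $u$ maximizes $\mathbf a$, the left side is non-negative and $\mathbf a(u)\ge\mathbf a(1)\ge\alpha/(\alpha+d_1)>0$. This forces $u=1$, so $\mathbf a(1)>\mathbf a(2)$. Summing (7) over $u\le j$ cancels the edges inside $\mathcal S_j$ and gives (5).

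Every term on the left of (5) is non-negative. For $j<k\le n$, keeping only those with $v\ge k$ yields

$$w(\mathcal S_j,\bar{\mathcal S}_{k-1})\bigl(\mathbf a(j)-\mathbf a(k)\bigr)\le\delta_j.\tag{8}$$

The choice $k=j+1$ gives the first drop estimate.

For the second, let $k$ be the least index with $d(\mathcal S_k)\ge(1+\phi)d(\mathcal S_j)$. It exists because $d(\bar{\mathcal S}_j)\ge w(\mathcal S_j,\bar{\mathcal S}_j)\ge2\phi\,d(\mathcal S_j)$, and $k>j$ because $\phi>0$. By minimality, $d(\mathcal S_{k-1}\setminus\mathcal S_j)<\phi\,d(\mathcal S_j)$. Therefore

$$w(\mathcal S_j,\bar{\mathcal S}_{k-1})\ge w(\mathcal S_j,\bar{\mathcal S}_j)-d(\mathcal S_{k-1}\setminus\mathcal S_j)\ge\phi\,d(\mathcal S_j),$$

and (8) completes the proof. $\square$
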